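\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Almost periodicity of bounded orbits of increasing co-radiant set-valued mappings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $F$ be an increasing co-radiant set-valued mapping of $\R_+^n$ into itself with nonempty normal values. We prove that every bounded orbit $F^k(C)$ approaches, in the Hausdorff distance, an almost periodic sequence of compact normal sets. No convexity, continuity or irreducibility is assumed. The limit sequence is uniformly approximated by finite unions of quasi-periodic sequences with at most $n-1$ frequencies each. For $n\geq 2$ this number is optimal, and an approximate converse holds for the values of min-type support functions. If $C$ and the graph of $F$ are convex, the limit sequence is itself quasi-periodic with at most $\lfloor (n-1)/2\rfloor$ frequencies, which is again optimal.
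\end{abstract}

\section{Introduction}

This paper describes the long-run behaviour of the bounded orbits of increasing co-radiant set-valued mappings. Jord\'an and Mart\'{\i}nez-Legaz \cite{JML} introduced these mappings as a multiple output version of the production functions of \cite{MRS}, and as a nonconvex alternative to monotone convex processes. Here $F(x)$ is the set of outputs obtainable from the input $x$, and co-radiantness says that returns to scale do not increase. The results of \cite{JML} concern one period of production. Convex processes, on the other hand, owe their role in economics to what is known about the set $F^k(x)$ of bundles attainable in $k$ periods. We ask what can be said about these sets once convexity is given up.

For single-valued maps the answer is known. Akian, Gaubert, Lemmens and Nussbaum \cite[Theorem 2.1]{AGLN} proved that every bounded orbit of a continuous increasing co-radiant (there called subhomogeneous) self-map of a polyhedral cone converges to a periodic orbit, with period bounded in terms of the number of facets. For mappings whose graph is a convex cone there is the theory of growth rates, eigensets and turnpikes of Rockafellar \cite{R67} and Makarov and Rubinov \cite{MR}. For convex processes in continuous time, Leizarowitz \cite{Lei} identified trigonometric solutions as the obstruction to the convergence of normalized trajectories. Growth rates of finite unions of convex processes are studied in \cite{VR}. We know of no earlier description of the sets $F^k(x)$ for the whole class of \cite{JML}.

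Let $F$ be increasing and co-radiant on $\R_+^n$, with nonempty normal values, and let the sets $F^k(C)$ be nonempty and uniformly bounded. Our main results are the following.

\begin{itemize}
\item The sets $F^k(C)$ approach an almost periodic sequence $D(k)$ (Theorem \ref{main}). Efficient trajectories may be chaotic, but the attainable sets are not. This fails for increasing mappings that are homogeneous of any prescribed degree greater than one.

\item The sequence $D$ may have infinitely many independent frequencies, even for $n=2$. Nevertheless, it is a uniform limit of finite unions of quasi-periodic sequences with at most $n-1$ frequencies each (Theorem \ref{freq}). For $n\geq2$, this is, up to an arbitrarily small error, the only asymptotic restriction on the values of the support functions at a given point (Theorem \ref{char}).

\item If $C$ and the graph of $F$ are convex, then $D$ is quasi-periodic with at most $\lfloor (n-1)/2\rfloor$ frequencies, and this bound is attained (Theorem \ref{convex}). The graph need not be closed, conic or polyhedral.
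\end{itemize}

The classical route to almost periodicity requires a metric for which the dynamics is nonexpansive and the orbit is relatively compact \cite{DS}. Neither of the natural metrics has both properties here. Our mappings are nonexpansive for Thompson's metric, which compares two sets through inclusions $A\subset\lambda B$. But the orbit of $(1,1)$ under $x\mapsto[0,(x_1,x_2/2)]$ is not relatively compact for that metric. Bounded orbits are precompact for the Hausdorff distance, but for that distance the iterates of $x\mapsto[0,\min\{2x,1\}]$ are not even equicontinuous. We replace compactness by Maclagan's theorem on monomial ideals \cite{Mac}. It yields approximate inclusions in one direction only, and the commutativity of the iterates supplies the other direction.

Section 2 collects the notions and known results we use. Section 3 establishes almost periodicity. Section 4 contains the bound $n-1$ and its converse, and Section 5 treats convex graphs. Section 6 examines the role of the assumptions.

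\bigskip

\textbf{Notations}

\bigskip

Vectors are ordered componentwise. We write $[0,y]:=\{x:0\leq x\leq y\}$, $I_+(x):=\{i:x_i>0\}$, $\one:=(1,\dots,1)$ and $e^u:=(e^{u_1},\dots,e^{u_n})$. The unit vectors are $e_i$, the interior of $\R^n_+$ is $\R_{++}^n$, and $\N$ contains $0$. The maximum norm is $\Vert\cdot\Vert$, the associated Hausdorff distance is $d_H$, and $\T$ is the unit circle of the complex plane. We set $F(A):=\bigcup_{x\in A}F(x)$, $F^0(A):=A$ and $F^{k+1}(A):=F(F^k(A))$. Finally, $A\preceq B$ means that every point of $A$ is less than or equal to some point of $B$.

\section{Preliminaries}

A set $A\subset\R_+^n$ is \textbf{normal} if $[0,y]\subset A$ for every $y\in A$.

\begin{definition}
(see \cite{JML}). A mapping $F:\R_+^n\rightrightarrows\R_+^n$ is \textbf{increasing} if $x\leq x'$ implies $F(x)\subset F(x')$. It is \textbf{co-radiant} if $F(\lambda x)\subset\lambda F(x)$ for all $x$ and all $\lambda\geq1$. In this paper, an \textbf{ICR mapping} is an increasing co-radiant mapping whose values are nonempty and normal.
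\end{definition}

We say that $C$ has a \textbf{bounded orbit} if $C\neq\emptyset$ and $\bigcup_{k\geq0}F^k(C)$ is bounded. A \textbf{trajectory} is a sequence with $x^{t+1}\in F(x^t)$ for all $t$. For an ICR mapping, induction on $k$ gives
\begin{equation}
A\preceq\lambda B,\ \lambda\geq1\quad\Longrightarrow\quad F^k(A)\subset\lambda F^k(B)\qquad\forall k\geq1.  \label{basic}
\end{equation}

As in \cite{JML}, for $\ell\in\R_+^n\setminus\{0\}$ we use the min-type function and the support function
\[
\langle\ell,x\rangle:=\min_{i\in I_+(\ell)}\ell_ix_i,\qquad \sigma_A(\ell):=\sup_{x\in A}\langle\ell,x\rangle .
\]
If $A\preceq\lambda B$, then $\sigma_A\leq\lambda\sigma_B$. For nonempty bounded sets, $|\sigma_A(\ell)-\sigma_B(\ell)|\leq\Vert\ell\Vert d_H(A,B)$.

Let $\mathcal N$ be the space of nonempty compact normal sets, with the metric $d_H$. Hausdorff limits of such sets are normal, so the members of $\mathcal N$ contained in a fixed cube form a compact space. For $y\in\R^n_+\setminus\{0\}$, let $y^{-1}$ have the components $1/y_i$ for $i\in I_+(y)$ and $0$ otherwise. For $D\in\mathcal N$ and $t\geq0$, the definitions give
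\begin{equation}
ty\in D\quad\Longleftrightarrow\quad t\leq\sigma_D(y^{-1}).  \label{support}
\end{equation}
In particular, $\sigma_D$ determines $D$.

We denote by $G$ the Bohr compactification of $\Z$ (see \cite{Rud}). It is a compact abelian group that contains $\Z$ as a dense subgroup, and every homomorphism from $\Z$ into a compact group extends continuously to $G$. The closure of $\N$ in $G$ is a compact semigroup, hence a group, hence $G$. It follows that every $g\in G$ is the limit of a net of integers tending to $+\infty$. We use this repeatedly to pass from sequences to functions on $G$.

\begin{definition}
A sequence $(z(k))$ in a complete metric space is \textbf{almost periodic} if it is the restriction of a continuous map $z$ on $G$, with which we identify it. It is \textbf{quasi-periodic with at most $d$ frequencies} if $z=\Psi\circ\psi$, where $\psi$ is a continuous homomorphism of $G$ onto a compact Lie group $\Gamma$ of dimension at most $d$ and $\Psi$ is continuous on $\Gamma$. A sequence is \textbf{asymptotically almost periodic} if its distance to some almost periodic sequence tends to $0$.
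\end{definition}

The first notion is equivalent to Bohr's definition by almost periods. In the second, $\Gamma$ is the product of a torus and a finite cyclic group, so $d=0$ means periodic. In the third, the almost periodic sequence is unique.

Characters $\chi_1,\dots,\chi_d$ of $G$ are \textbf{independent} if no nontrivial product of their integer powers equals $1$. In that case $\chi:=(\chi_1,\dots,\chi_d)$ maps $G$ onto $\T^d$. For $\psi$ and $\Gamma$ as above, we then have
\begin{equation}
\ker\psi\subset\ker\chi\quad\Longrightarrow\quad\dim\Gamma\geq d,  \label{dim}
\end{equation}
because the inclusion makes $\T^d$ a quotient of $\Gamma$.

\begin{proposition}
\label{frechet}(Fr\'echet \cite{Fre}). A bounded real sequence $(a_k)_{k\geq0}$ is asymptotically almost periodic if its translates $(a_{k+j})_{j\geq0}$, $k\in\N$, form a relatively compact set for the supremum norm.
\end{proposition}

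A set $U\subset\N^m$ is called upward closed if $U+\N^m=U$.

\begin{proposition}
\label{maclagan}
(i) (Dickson's lemma). Every subset of $\N^m$ has finitely many minimal elements. Hence there is no infinite strictly increasing sequence of upward closed subsets of $\N^m$.

(ii) \cite[Theorem 1.2]{Mac} Every infinite family of upward closed subsets of $\N^m$ has two distinct members one of which contains the other.
\end{proposition}

\section{Bounded Orbits of ICR Mappings}

We first transfer Proposition \ref{maclagan} to the nonnegative orthant.

\begin{lemma}
\label{order}Let $\lambda>1$ and $R>0$.

\begin{itemize}
\item[(i)] Every $A\subset[0,R]^n$ has a finite subset $A_0$ with $A\preceq\lambda A_0$.

\item[(ii)] Every sequence $(A_k)$ of subsets of $[0,R]^n$ has a subsequence along which $A_l\preceq\lambda A_k$ whenever $k<l$.
\end{itemize}
\end{lemma}

\begin{proof}
For $x\in[0,R]^n$ with $I_+(x)=S$, set $m(x):=(\lfloor\log_\lambda(R/x_i)\rfloor)_{i\in S}\in\N^S$. If also $I_+(x')=S$ and $m(x')\geq m(x)$, then $x_i'\leq R\lambda^{-m_i(x)}<\lambda x_i$ for $i\in S$, so $x'\leq\lambda x$. Let $U_S(A)$ be the upward closed set generated by $\{m(x):x\in A,\ I_+(x)=S\}$. Choosing one point of $A$ for each minimal element of each $U_S(A)$ proves (i).

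For (ii), fix $S$. Classify the pairs $k<l$ according to whether $U_S(A_l)$ is contained in, strictly contains, or is incomparable with $U_S(A_k)$. By Ramsey's theorem, along some subsequence all pairs are of the same kind. By Proposition \ref{maclagan}, it is the first kind. Repeating this for every $S$, we obtain a subsequence along which $U_S(A_l)\subset U_S(A_k)$ for all $S$ and all $k<l$. These inclusions imply $A_l\preceq\lambda A_k$.
\end{proof}

The next lemma turns such one-sided estimates into two-sided ones.

\begin{lemma}
\label{sandwich}Let $(a_k)_{k\geq0}$ be a bounded real sequence. Assume that, for every $\epsilon>0$, every infinite subset of $\N$ contains an infinite set $J$ such that
\begin{equation}
a_{l+j}\leq a_{k+j}+\epsilon\qquad\text{for all }k<l\text{ in }J\text{ and all }j\geq0.  \label{oneside}
\end{equation}
Then $(a_k)$ is asymptotically almost periodic.
\end{lemma}

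\begin{proof}
Let $(k_i)$ be a strictly increasing sequence in $\N$. Passing to a subsequence, we may assume that $b_j:=\lim_i a_{k_i+j}$ exists for every $j$. By Proposition \ref{frechet}, it suffices to show that the convergence is uniform in $j$.

If it is not, then after a further extraction there are $\epsilon>0$ and integers $j_i\to\infty$ with
\begin{equation}
|a_{k_i+j_i}-b_{j_i}|>2\epsilon\qquad\forall i.  \label{contra}
\end{equation}
Extracting again, we may assume that $(j_i)$ is strictly increasing, that both $\{k_i\}$ and $\{j_i\}$ satisfy (\ref{oneside}), and that $a_{k_i+j_i}$ converges to some $\alpha$. For $i<l$ we then have
\[
a_{k_l+j_l}-\epsilon\leq a_{k_l+j_i}\leq a_{k_i+j_i}+\epsilon .
\]
Letting $l\to\infty$ gives $\alpha-\epsilon\leq b_{j_i}\leq a_{k_i+j_i}+\epsilon$, which contradicts (\ref{contra}) for large $i$.
\end{proof}

We can now prove our first main result.

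\begin{theorem}
\label{main}Let $F:\R_+^n\rightrightarrows\R_+^n$ be an ICR mapping and let $C$ have a bounded orbit. Then there is a unique almost periodic $D:G\to\mathcal N$ such that
\[
\lim_{k\to\infty}d_H(F^k(C),D(k))=0 .
\]
\end{theorem}

\begin{proof}
Set $C_k:=F^k(C)$ and choose $R>0$ with $C_k\subset[0,R]^n$ for all $k$. Fix $\ell$ and let $a_k:=\sigma_{C_k}(\ell)$. If $C_l\preceq\lambda C_k$ with $\lambda>1$, then (\ref{basic}) gives
\[
a_{l+j}\leq\lambda a_{k+j}\leq a_{k+j}+(\lambda-1)R\Vert\ell\Vert\qquad\forall j\geq0 .
\]
By Lemmas \ref{order}(ii) and \ref{sandwich}, there is a continuous $v^\ell:G\to\R$ with $a_k-v^\ell(k)\to0$.

The sequence $(k,\overline{C_k})_{k\geq1}$ lies in a compact subset of $G\times\mathcal N$. Its set $\Omega$ of cluster points is compact and projects onto $G$. If $(g,A)\in\Omega$, then $\sigma_A(\ell)=v^\ell(g)$ for every $\ell$, so $g$ determines $A$ by (\ref{support}). Thus $\Omega$ is the graph of a map $D:G\to\mathcal N$, which is continuous because its graph is compact. The continuous function $(g,A)\mapsto d_H(A,D(g))$ vanishes on $\Omega$, and therefore tends to $0$ along the sequence. Uniqueness was noted in Section 2.
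\end{proof}

In particular, for every continuous utility function $U$ on $\R^n_+$, the optimal value $\sup\{U(y):y\in F^k(C)\}$ is asymptotically almost periodic in the horizon $k$. Under constant returns to scale, an irreducibility condition provides the boundedness, and we obtain a Perron--Frobenius theorem without convexity.

\begin{corollary}
Let $F$ be a positively homogeneous ICR mapping with $F(\one)$ bounded. Assume that for each $i$ there is $m_i\geq1$ with $F^{m_i}(e_i)\cap\R_{++}^n\neq\emptyset$. Then there is $\alpha>0$ such that, for every $x\in\R^n_+\setminus\{0\}$, the sets $\alpha^{-k}F^k(x)$ approach an almost periodic sequence in $\mathcal N$ none of whose terms is $\{0\}$.
\end{corollary}

\begin{proof}
Take $c>0$ with $c\one\in F^{m_i}(e_i)$ for all $i$. The numbers $r_k:=\sup\{\Vert y\Vert:y\in F^k(\one)\}$ satisfy $r_{k+l}\leq r_kr_l$, so $\alpha:=\lim r_k^{1/k}$ exists and $r_k\geq\alpha^k$. If $t\one\in F^m(\one)$, iteration gives $t\leq\alpha^m$. In particular $\alpha^{m_1}\geq c>0$.

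For each $k\geq1$ there is $i$ with $\frac12r_ke_i\in F^k(\one)$. Then $\frac c2r_k\one\in F^{k+m_i}(\one)$, so $\frac c2r_k\leq\alpha^{k+m_i}$. Hence every point has a bounded orbit under $\alpha^{-1}F$, and Theorem \ref{main} applies. The last assertion follows from $r_k\geq\alpha^k$ and from $F^{k+m_i}(x)\supset cx_iF^k(\one)$ for $i\in I_+(x)$.
\end{proof}

The same two lemmas apply to value functions. Let $\mathcal F$ be the set of increasing functions $f:[0,1]^n\to[0,1]$ that satisfy $f(tx)\geq tf(x)$ for $t\in(0,1]$.

\begin{theorem}
\label{operator}Let $B:\mathcal F\to\mathcal F$ be such that, for every $\epsilon>0$, $f\leq f'+\epsilon$ implies $Bf\leq Bf'+\epsilon$. Then $((B^kf)(x))_{k\geq0}$ is asymptotically almost periodic for all $f\in\mathcal F$ and $x\in[0,1]^n$.
\end{theorem}

\begin{proof}
Set $f_k:=B^kf$, fix an integer $N\geq1$, and let $\lambda:=1+1/N$. By Lemma \ref{order}(ii), every infinite subset of $\N$ contains an infinite set $J$ such that
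\[
\{f_l\leq i/N\}\preceq\lambda\{f_k\leq i/N\}\qquad\text{for }k<l\text{ in }J\text{ and }i=1,\dots,N.
\]
Given such $k<l$ and a point $z$, choose $i$ with $f_l(z)\leq i/N\leq f_l(z)+1/N$. Then
\[
f_k(z)\leq\lambda f_k(z/\lambda)\leq\lambda i/N\leq f_l(z)+2/N .
\]
Hence $f_{k+j}\leq f_{l+j}+2/N$ for all $j\geq0$, and Lemma \ref{sandwich} applies to $a_k:=-f_k(x)$.
\end{proof}

For example, let $F_1,F_2,\dots$ be ICR mappings that send $[0,1]^n$ into itself, and let $(p_\omega)$ be a probability distribution. Theorem \ref{operator} covers the Bellman operator $(Bf)(x):=\sum_\omega p_\omega\sup_{y\in F_\omega(x)}f(y)$ of production under independent shocks. It also covers the worst-case operator, in which the average over $\omega$ is replaced by an infimum.

\section{Representation of the Limit by Quasi-Periodic Sequences}

Fix an ICR mapping $F$ and $\ell\in\R_+^n\setminus\{0\}$. For a set $A$ with bounded orbit, let $v_A$ be the continuous function on $G$ such that $\sigma_{F^k(A)}(\ell)-v_A(k)\to0$. We write $v_x$ for $v_{\{x\}}$. For sets with bounded orbits, $\lambda\geq1$ and $p\in\N$, one has
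\begin{equation}
A\preceq\lambda B\Rightarrow v_A\leq\lambda v_B,\qquad v_{F^p(A)}(g)=v_A(g+p),\qquad v_A=\sup_{x\in A}v_x .  \label{rules}
\end{equation}
The first rule follows from (\ref{basic}) and the second from the definition. The third is clear for finite sets, and follows in general from the first rule and Lemma \ref{order}(i).

\begin{lemma}
\label{path}Let $C$ have a bounded orbit, and let $p\geq1$, $g\in G$ and $c<v_C(g)$. Then there is a trajectory $(x^t)$ of $F^p$ with $x^0\in C$ and $v_{x^t}(g-pt)>c$ for all $t\geq0$.
\end{lemma}

\begin{proof}
By (\ref{rules}), $v_C(g)=\sup_{x\in C}v_x(g)$ and $v_x(g-pt)=\sup_{y\in F^p(x)}v_y(g-p(t+1))$. So the points can be chosen successively.
\end{proof}

The function $W_t$ in the following proposition measures what remains attainable after a given trajectory has been followed for $t$ periods.

\begin{proposition}
\label{W}Let $(x^t)$ be a trajectory of $F$ such that $x^0$ has a bounded orbit. Then the functions $W_t(g):=v_{x^t}(g-t)$ decrease to a continuous function $W$ on $G$. Moreover, $W$ is a uniform limit of real quasi-periodic functions with at most $n-1$ frequencies.
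\end{proposition}

\begin{proof}
By (\ref{rules}), $0\leq W_{t+1}\leq W_t$, so the limit $W$ exists and is upper semicontinuous. For $S\subset\{1,\dots,n\}$, let $\Omega_S\subset G\times\R_+^n$ be the set of cluster points of $(t,x^t)$ as $t\to\infty$ through the times at which $I_+(x^t)=S$. It is empty if there are only finitely many such times. The trajectory is bounded, so the union of the sets $\Omega_S$ projects onto $G$.

\emph{Step 1.} We claim that, if $(a,y),(b,z)\in\Omega_S$ and $z\leq\lambda y$ with $\lambda\geq1$, then
\begin{equation}
W(g+b)\leq\lambda W(g+a)\qquad\forall g\in G.  \label{key}
\end{equation}
Fix $\mu>\lambda$ and $r\in\N$. If $s\geq r$, $I_+(x^s)=S$ and $x^s$ is close enough to $y$, then $z_i<\mu x_i^s$ for all $i\in S$. This holds also when $y_i=0$, for then $z_i=0<x_i^s$. Fix such an $s$. If $I_+(x^t)=S$ and $x^t$ is close enough to $z$, then $x^t\leq\mu x^s$, and so
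\[
W(g)\leq v_{x^t}(g-t)\leq\mu v_{x^s}(g-t)=\mu W_s(g+s-t)\leq\mu W_r(g+s-t).
\]
Let first $(t,x^t)\to(b,z)$ and then $(s,x^s)\to(a,y)$, along subnets. Since $W_r$ is continuous, $W(g)\leq\mu W_r(g+a-b)$. Letting $r\to\infty$ and $\mu\to\lambda$, and replacing $g$ by $g+b$, we obtain (\ref{key}).

\emph{Step 2.} We show that $W$ is continuous. Fix $\lambda>1$. By upper semicontinuity, the set
\[
H:=\{h\in G:W(g)\leq\lambda W(g+h)\ \ \forall g\in G\}
\]
is closed. Divide $\R_+^n$ into countably many cells, each a product of sets of the form $\{0\}$ or $[\lambda^j,\lambda^{j+1})$ with $j\in\Z$. For each $S$ and each cell, consider the set $E$ of those $a$ for which $(a,y)\in\Omega_S$ for some $y$ in the cell. By (\ref{key}), $E-E\subset H$.

These countably many sets cover $G$. By Baire's theorem, the closure $\overline E$ of one of them has an interior point. Then $\overline E-\overline E$ is a symmetric neighborhood of $0$ contained in $H$. For $h$ in this neighborhood, $\lambda^{-1}W(g)\leq W(g+h)\leq\lambda W(g)$ for all $g$. As $\lambda>1$ was arbitrary, $W$ is continuous.

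\emph{Step 3.} Let $\widehat W(\chi):=\int W\overline\chi$ denote the Fourier coefficients with respect to the Haar probability measure. We show that there are no $n$ independent characters $\chi_1,\dots,\chi_n$ with $\widehat W(\chi_j)\neq0$ for all $j$. Suppose there are, and set $\chi:=(\chi_1,\dots,\chi_n)$.

Under the hypotheses of (\ref{key}), the function $\lambda W(\cdot+a)-W(\cdot+b)$ is nonnegative. Its Fourier coefficients are therefore bounded by its integral:
\[
|\lambda\chi_j(a)-\chi_j(b)|\,|\widehat W(\chi_j)|\leq(\lambda-1)\int W .
\]
Hence $\Vert\chi(a)-\chi(b)\Vert\leq\kappa(\lambda-1)$, with $\kappa$ depending only on $W$ and $\chi$.

Now fix $S$ and $I\subset S$, and consider the points $(a,y)\in\Omega_S$ with $I_+(y)=I$. If $I=\emptyset$, we may take $\lambda=1$, so $\chi(a)$ is the same for all of them. Otherwise fix $i_0\in I$ and set
\[
\pi(y):=(\log(y_i/y_{i_0}))_{i\in I\setminus\{i_0\}}\in\R^{|I|-1}.
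\]
Given two such points $(a,y)$ and $(b,z)$, we may assume that $z_{i_0}\leq y_{i_0}$. Then $z\leq e^\delta y$ with $\delta:=\Vert\pi(y)-\pi(z)\Vert$, and hence
\[
\Vert\chi(a)-\chi(b)\Vert\leq\min\{2,\kappa(e^\delta-1)\}\leq\kappa'\delta
\]
for a constant $\kappa'$. Thus, on the points considered, $\chi(a)$ is a Lipschitz function of $\pi(y)$. As $S$ and $I$ vary, we conclude that $\T^n=\chi(G)$ is a finite union of Lipschitz images of subsets of $\R^{n-1}$. This is impossible, since such images have measure zero.

\emph{Step 4.} Being continuous, $W$ is a uniform limit of convolutions of $W$ with real trigonometric polynomials. Each convolution is a linear combination of finitely many characters $\chi_1,\dots,\chi_N$ with $\widehat W(\chi_j)\neq0$. The image of $G$ in $\T^N$ under these characters is a compact Lie group. Its dimension is the largest number of independent characters among them, which is at most $n-1$ by Step 3.
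\end{proof}

The next theorem is our second main result.

\begin{theorem}
\label{freq}Let $F$, $C$ and $D$ be as in Theorem \ref{main}, and let $\epsilon>0$.

\begin{itemize}
\item[(i)] For every $\ell\in\R^n_+\setminus\{0\}$ there are finitely many quasi-periodic $q_i:G\to\R_+$, each with at most $n-1$ frequencies, such that
\[
\sigma_{D(g)}(\ell)-\epsilon\leq\max_iq_i(g)\leq\sigma_{D(g)}(\ell)\qquad\forall g\in G .
\]

\item[(ii)] There are finitely many quasi-periodic $y^i:G\to\R_+^n$, each with at most $n-1$ frequencies, such that
\[
y^i(g)\in D(g)\quad\text{and}\quad d_H\Big(D(g),\bigcup_i[0,y^i(g)]\Big)\leq\epsilon\qquad\forall g\in G .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) We have $\sigma_{D(g)}(\ell)=v_C(g)$. Fix $g$. Lemma \ref{path} with $p=1$ gives a trajectory whose function $W$ satisfies $W(g)\geq v_C(g)-\epsilon/3$ and $W\leq v_{x^0}\leq v_C$. By Proposition \ref{W}, there is a quasi-periodic $q$ with at most $n-1$ frequencies such that $W-\epsilon/3\leq q\leq W$. Replacing $q$ by its positive part, we may assume $q\geq0$. Then $q\leq v_C$ everywhere and $q>v_C-\epsilon$ in a neighborhood of $g$. Finitely many such neighborhoods cover $G$.

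(ii) Choose $R\geq1$ such that all the sets $D(g)$ lie in $[0,R]^n$, and $\delta\in(0,1)$ with $\delta(1+R)\leq\epsilon$. For each of the finitely many nonzero $y\in\delta\N^n\cap[0,R]^n$, apply (i) with $\ell=y^{-1}$ and accuracy $\delta$, and form the maps $g\mapsto q_i(g)y$. By (\ref{support}), $q_i(g)y\in D(g)$.

Let $x\in D(g)$, and round it down to $y\in\delta\N^n$. If $y=0$, then $\Vert x\Vert\leq\delta$. Otherwise $\sigma_{D(g)}(y^{-1})\geq1$, so $q_i(g)\geq1-\delta$ for one of the functions attached to $y$. Then $(1-\delta)y$ belongs to $[0,q_i(g)y]$ and is within $\delta(1+R)$ of $x$.
\end{proof}

We turn to the converse, which rests on the following construction.

\begin{proposition}
\label{realize}Let $n\geq2$, and let $(M,d)$ be a metric space that is a Lipschitz image of a compact subset of $\R^{n-1}$. Let $T:M\to M$ be an isometry, $M_0\subset M$ a nonempty closed set, and $f:M\to(0,\infty)$ a Lipschitz function. Then there are a positively homogeneous ICR mapping $F$ on $\R_+^n$ with closed graph, a point $x\in\R_{++}^n$ with bounded orbit, and $\ell\in\R^n_{++}$ such that
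\[
\sigma_{F^k(x)}(\ell)=\max_{m\in M_0}f(T^km)\qquad\forall k\geq2 .
\]
\end{proposition}

\begin{proof}
A constant factor of $f$ can be absorbed into $\ell$, and $d$ can be multiplied by a constant. So we may assume that $e^{-c}\leq f\leq1$ for some $c>0$ and that $\log f$ is $1$-Lipschitz.

On $\Pi:=\{u\in\R^n:\sum_iu_i=0\}$, the function $\rho(u):=\max_iu_i$ satisfies $\rho(u)\geq\Vert u\Vert/(n-1)$. After a dilation, we therefore have a compact set $K\subset\Pi$ and a surjection $\pi:K\to M$ with $d(\pi u,\pi w)\leq\rho(u-w)$ for $u,w\in K$. Choose $a,b\in\Pi$ so that $\rho(u-w)\geq c$ whenever $u$ and $w$ belong to two different sets among $\{a\}$, $K$ and $\{b\}$.

Let $\mathcal A$ be the compact set of all triples of the following three kinds, with $u,w\in K$:
\[
(a,w,1)\text{ with }\pi w\in T^2M_0;\qquad(u,w,1)\text{ with }\pi w=T\pi u;\qquad(u,b,f(\pi u)).
\]
Define
\begin{equation}
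F(z):=\bigcup_{(u,w,\beta)\in\mathcal A}\big[0,\ \beta\langle e^{-u},z\rangle e^w\big].  \label{activities}
\end{equation}
This is a positively homogeneous ICR mapping with closed graph. Set $x:=e^a$ and $\ell:=e^{-b}$. For $u,w\in\Pi$ we have $\langle e^{-u},e^w\rangle=e^{-\rho(u-w)}\leq1$. Hence the orbit of $x$ is bounded, and $\sigma_{F^k(x)}(\ell)$ is the maximum of
\begin{equation}
\beta_1\cdots\beta_k\exp\Big(-\sum_{j=0}^k\rho(u^{j+1}-w^j)\Big)  \label{product}
\end{equation}
over all $(u^j,w^j,\beta_j)\in\mathcal A$, $1\leq j\leq k$, where $w^0:=a$ and $u^{k+1}:=b$.

If, for some $j$, the points $w^j$ and $u^{j+1}$ belong to different sets among $\{a\}$, $K$ and $\{b\}$, then (\ref{product}) is at most $e^{-c}\leq\min f$. Otherwise the first triple is of the first kind, the last is of the third kind, and the others are of the second kind. Write $\pi w^1=T^2m$ with $m\in M_0$. Since $T$ is an isometry,
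\[
d(\pi u^k,T^km)\leq\sum_{j=1}^{k-1}\rho(u^{j+1}-w^j).
\]
As $\beta_k=f(\pi u^k)$ and $\log f$ is $1$-Lipschitz, (\ref{product}) is at most $f(T^km)$. For each $m\in M_0$, this value is attained by choosing $u^{j+1}=w^j$ for all $j$.
\end{proof}

\begin{theorem}
\label{char}Let $n\geq2$. For a real sequence $(a_k)$, the following conditions are equivalent:

\begin{itemize}
\item[(i)] For every $\epsilon>0$ there are an ICR mapping $F$ on $\R_+^n$, a set $C$ with bounded orbit and $\ell\in\R^n_+\setminus\{0\}$ such that $\limsup_k|a_k-\sigma_{F^k(C)}(\ell)|\leq\epsilon$.

\item[(ii)] For every $\epsilon>0$ there are finitely many nonnegative quasi-periodic sequences $q_i$, each with at most $n-1$ frequencies, such that $\limsup_k|a_k-\max_iq_i(k)|\leq\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{freq}(i), condition (i) implies (ii). Conversely, write $q_i=\Psi_i\circ\psi_i$ with $\psi_i:G\to\Gamma_i$, and let $M$ be the disjoint union of the groups $\Gamma_i$. Its components are finitely many tori of dimension at most $n-1$. Use a translation invariant Riemannian metric on each $\Gamma_i$, and put points of different components of $M$ at a large constant distance. Then $M$ is a Lipschitz image of finitely many disjoint cubes of $\R^{n-1}$.

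Let $T$ act on $\Gamma_i$ as the translation by $\psi_i(1)$, and let $M_0$ consist of the neutral elements. Let $f$ be a positive Lipschitz function that is within $\epsilon$ of $\Psi_i$ on each $\Gamma_i$. Proposition \ref{realize} gives (i) with $2\epsilon$ in place of $\epsilon$.
\end{proof}

\begin{corollary}
Let $n\geq2$. In neither part of Theorem \ref{freq} can $n-1$ be replaced by $n-2$. Moreover, $D$ need not be quasi-periodic with any finite number of frequencies.
\end{corollary}

\begin{proof}
Take an infinite sequence $\chi_1,\chi_2,\dots$ of independent characters, and set $\chi:=(\chi_1,\dots,\chi_{n-1})$. Apply Proposition \ref{realize} to the rotation of $M:=\T^{n-1}$ by $\chi(1)$, with $M_0:=\{(1,\dots,1)\}$ and $f(\zeta):=n+\sum_j\operatorname{Re}\zeta_j$. Then $v_x=f\circ\chi$. Suppose that $q=\Psi\circ\psi\leq v_x$ has at most $n-2$ frequencies. By (\ref{dim}), $\chi(\ker\psi)$ is a nontrivial group, so it contains a point having a coordinate with nonpositive real part. Since $q$ is constant on $\ker\psi$, we get $q(0)\leq v_x(0)-1$. Thus part (i) fails with $n-2$. So does part (ii), which implies part (i) on taking $q_i:=\langle\ell,y^i\rangle$.

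For the second assertion, let $M:=\{0\}\cup\bigcup_{j\geq1}2^{-j}\T$. Set $d(z,z'):=|z-z'|$ if $|z|=|z'|$, and $d(z,z'):=\max\{|z|,|z'|\}$ otherwise. This space is a Lipschitz image of $\{0\}\cup\bigcup_j[2^{-j},3\cdot2^{-j-1}]$. Let $T$ rotate the $j$-th circle by $\chi_j(1)$, and take $M_0:=\{0\}\cup\{2^{-j}:j\geq1\}$ and $f(z):=1+\operatorname{Re}z$. Proposition \ref{realize} gives
\[
v_x=1+\sup_j2^{-j}\max\{\operatorname{Re}\chi_j,0\}.
\]
The map $(\chi_j)_{j\geq1}$ sends $G$ onto the infinite torus, and $\{v_x=1\}$ is the preimage of a product of half circles. Hence $v_x(\cdot+h)=v_x$ forces $\chi_j(h)=1$ for all $j$. By (\ref{dim}), $v_x$ is not quasi-periodic, and so neither is $D$.
\end{proof}

\section{ICR Mappings with Convex Graphs}

Convexity allows one to pass gradually from a trajectory to a delayed copy of it, provided that finitely many phases agree. The next lemma makes this precise. The face used in its proof is a version of McKenzie's von Neumann facet \cite{McK}, defined without prices. The splitting of a linear recurrence into a free part and an autonomous part is standard in systems theory \cite{Wil}.

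We need two facts from \cite[Theorems 18.1 and 18.2]{R70}. The relative interiors of the nonempty faces of a convex set $Z$ partition $Z$. A convex subset of $Z$ whose relative interior meets a face is contained in that face. By a \textbf{path} in $Z\subset\R^m\times\R^m$ we mean a finite or infinite sequence whose consecutive pairs belong to $Z$.

\begin{lemma}
\label{closing}Let $m\geq1$, and let $Z\subset\R_+^m\times\R_+^m$ be a closed convex set containing the origin. There is a finite set $\Lambda\subset\T$, closed under conjugation and with at most $m-1$ nonreal elements, with the following property. Every bounded path $(x^t)_{t\geq0}$ in $Z$ has a cluster point $x$ such that, for every $\delta>0$, there is $\eta>0$ for which the conditions
\begin{equation}
k\geq1/\eta,\qquad|\zeta^k-1|\leq\eta\quad\forall\zeta\in\Lambda  \label{phases}
\end{equation}
imply the existence of a path $y^0,\dots,y^k$ in $Z$ with $\Vert y^0-x\Vert\leq\delta$ and $\Vert y^k-x\Vert\leq\delta$.
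\end{lemma}

\begin{proof}
\emph{The set $\Lambda$.} Take $\bar x$ in the relative interior of $\{x:(x,x)\in Z\}$. Let $\Phi$ be the face of $Z$ that has $(\bar x,\bar x)$ in its relative interior. Then $\Phi$ contains every point $(x,x)$ of $Z$. In particular it contains the origin, so its affine hull is a linear subspace
\[
L=\{(x,y):A_0x+A_1y=0\}.
\]
By the Smith normal form, there are real polynomial matrices $U(s)$ and $V(s)$, with polynomial inverses, such that the only nonzero entries of $U(s)(A_0+sA_1)V(s)$ are its first $r\leq m$ diagonal entries $d_1(s),\dots,d_r(s)$. Their product is the greatest common divisor of the $r\times r$ minors of $A_0+sA_1$, so it has degree at most $r$. Let $\Lambda$ be the set of its roots in $\T$.

If $r<m$, the bound on $\Lambda$ is clear. If $r=m$ and $\bar x\neq0$, then $(A_0+A_1)\bar x=0$ shows that one of the roots is $1$, and the bound holds again. If $\bar x=0$, then $\Phi=L=\{0\}$, because the origin is an extreme point of $Z$. In that case $A_0+sA_1$ is injective for every complex $s$, and $\Lambda=\emptyset$.

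\emph{The point $x$.} Consider the two-sided paths $(z^t)_{t\in\Z}$ in $Z$ all of whose terms are cluster points of $(x^t)$. They form a compact shift invariant set, which is nonempty by a diagonal argument. By the Krylov--Bogolyubov theorem, this set carries a shift invariant probability measure. Let $\nu$ be the resulting distribution of $(z^0,z^1)$. Its marginals coincide, so its barycenter is a point $(b,b)$ of $Z$, and hence of $\Phi$. The barycenter lies in the relative interior of the convex hull of the support of $\nu$, so this support is contained in $\Phi$. By invariance, almost every path is a path in $\Phi$. Fix one such path $z$, and set $x:=z^0$.

\emph{The path $y$.} Let $\tau$ be the shift, $(\tau w)^t:=w^{t+1}$. A two-sided sequence $w$ is a path in $L$ if, and only if, $d_i(\tau)$ annihilates the $i$-th component of $V(\tau)^{-1}w$ for every $i\leq r$. The sequence $\xi:=V(\tau)^{-1}z$ is bounded on $\Z$. Hence its first $r$ components are linear combinations of the sequences $(\zeta^t)_t$ with $\zeta\in\Lambda$.

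Assume (\ref{phases}). Let $\phi_t:=\min\{1,\max\{0,t/k\}\}$, and define an operator $J$ on sequences by
\[
(Jw)^t:=(1-\phi_t)w^t+\phi_tw^{t-k}.
\]
Let $\tilde\xi$ have the first $r$ components of $\xi$ and the remaining components of $J\xi$. Then $w:=V(\tau)\tilde\xi$ is a path in $L$. In the following estimates the constants are independent of $t$, $k$ and $\eta$. By (\ref{phases}), $\tilde\xi=J\xi+O(\eta)$. Since $|\phi_{t+1}-\phi_t|\leq1/k\leq\eta$ and $\xi$ is bounded, $V(\tau)J\xi=JV(\tau)\xi+O(\eta)$. Therefore $w=Jz+O(\eta)$.

It follows that $w^0$ and $w^k$ both equal $x+O(\eta)$. It also follows that $(w^t,w^{t+1})=c^t+\varrho^t$, where
\[
c^t:=(1-\phi_t)(z^t,z^{t+1})+\phi_t(z^{t-k},z^{t-k+1})\in\Phi,\qquad\varrho^t\in L,\qquad\varrho^t=O(\eta).
\]
Choose $\theta\in(0,1)$ with $\theta\Vert\bar x-x\Vert\leq\delta/2$, and set $y^t:=(1-\theta)w^t+\theta\bar x$. Then
\[
(y^t,y^{t+1})=(1-\theta)c^t+\theta\Big((\bar x,\bar x)+\frac{1-\theta}{\theta}\varrho^t\Big).
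\]
Since $(\bar x,\bar x)$ is interior to $\Phi$ relative to $L$, this pair belongs to $\Phi$ for all $t$ when $\eta$ is small enough. For small $\eta$, the points $y^0$ and $y^k$ are also within $\delta$ of $x$.
\end{proof}

The following is our third main result.

\begin{theorem}
\label{convex}Let $F:\R_+^n\rightrightarrows\R_+^n$ be an ICR mapping with convex graph, and let $C$ be a convex set with bounded orbit. Then the limit $D$ of Theorem \ref{main} is quasi-periodic with at most $\lfloor(n-1)/2\rfloor$ frequencies. For every $n$, this bound is attained.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a face of the orthant.} The sets $C_k:=F^k(C)$ are convex. Hence each contains a point $x$ for which $I_+(x)$ equals $S_k:=\bigcup_{y\in C_k}I_+(y)$. If $S_k=S_l$, then by boundedness $C_k\preceq\lambda C_l$ and $C_l\preceq\lambda C_k$ for large $\lambda$, so $S_{k+1}=S_{l+1}$ by (\ref{basic}). Thus $(S_k)$ is eventually periodic. Replacing $C$ by some $C_k$ only translates $D$, so we may assume that $S_{pt}=S$ for all $t\geq0$, for some $p\geq1$ and some $S$. If $S=\emptyset$, then $C_p=C_0=\{0\}$ and the orbit is periodic.

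Suppose that $m:=|S|\geq1$. Identify $P:=\{x\in\R^n_+:I_+(x)\subset S\}$ with $\R_+^m$, and let $P^\circ:=\{x\in P:I_+(x)=S\}$. Every $x\in P$ satisfies $\{x\}\preceq\lambda C$ for large $\lambda$. So it has a bounded orbit, and $F^p(x)\subset P$. The set
\[
Z_0:=\{(x,y):x\in P,\ y\in F^p(x)\}
\]
is convex and contains the origin. It meets $P^\circ\times P^\circ$, because $C_p$ meets $P^\circ$ and $F^p$ is increasing. By convexity, $Z_0\cap(P^\circ\times P^\circ)$ is dense in $Z:=\overline{Z_0}$, and $C_{pt}\cap P^\circ$ is dense in $C_{pt}$.

Let $\Lambda$ be given by Lemma \ref{closing} for $Z$, and set $\Lambda':=\{\omega\in\T:\omega^p\in\Lambda\cup\{1\}\}$. Let $\psi$ be the continuous extension to $G$ of $k\mapsto(\omega^k)_{\omega\in\Lambda'}$. The dimension of $\psi(G)$ is the rank of the multiplicative group generated by $\Lambda'$, which is also the rank of the group generated by $\Lambda$. Conjugate elements of $\T$ are inverse to each other, so this rank is at most $\lfloor(m-1)/2\rfloor$.

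It remains to show that $D(g+h)=D(g)$ for $h\in\ker\psi$. By (\ref{support}), and since $\ker\psi$ is a group, it suffices to fix $\ell$ and prove that
\begin{equation}
v_C(g)\leq v_C(g+h)\qquad\forall g\in G,\ h\in\ker\psi .  \label{goal}
\end{equation}

\emph{Step 2: regularization at the boundary.} Following the extension procedure of \cite{BNS}, we define on $G\times P$ the function
\[
u(g,x):=\inf\{v_{x'}(g):x'\in P,\ x_i'>x_i\ \ \forall i\in S\}.
\]
It is jointly upper semicontinuous. By (\ref{rules}), $u(g,x)\geq v_x(g)$, with equality for $x\in P^\circ$. Also by (\ref{rules}), $u(g,x)\leq\lambda u(g,z)$ whenever $\lambda>1$ and $x\leq\lambda z$. The last condition holds for all $z\in P$ near $x$, so $u(g,\cdot)$ is lower semicontinuous, and hence continuous. From (\ref{rules}) and the density statements of Step 1, we deduce that, for every $g\in G$,
\begin{align}
u(g,y)&\leq u(g+p,x)&&\text{if }(x,y)\in Z,  \label{step}\\
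u(g,x)&\leq v_C(g+pt)&&\text{if }x\in C_{pt}.  \label{upper}
\end{align}

\emph{Step 3: proof of (\ref{goal}).} Let $c<v_C(g)$. Lemma \ref{path} gives a bounded path $(x^t)$ in $Z$ with $x^t\in C_{pt}$ and $u(g-pt,x^t)>c$. Let $x$ be the cluster point provided by Lemma \ref{closing}. Choose a subnet along which $(pt,x^t)\to(a,x)$ for some $a\in G$. By upper semicontinuity, $c\leq u(g-a,x)$.

Write $h$ as the limit of a net of integers tending to $+\infty$. Since $h\in\ker\psi$, these integers are eventually of the form $pk$, and $\zeta^k\to1$ for every $\zeta\in\Lambda$. Lemma \ref{closing} therefore yields a net of paths $y^0,\dots,y^k$ in $Z$ with $pk\to h$, $y^0\to x$ and $y^k\to x$. By (\ref{step}),
\[
u(g-a,y^k)\leq u(g-a+pk,y^0).
\]
Using continuity in the second variable on the left and upper semicontinuity on the right, we get $u(g-a,x)\leq u(g-a+h,x)$. Finally, along the first subnet, (\ref{upper}) gives
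\[
u(g-a+h,x)=\lim u(g-a+h,x^t)\leq\lim v_C(g-a+h+pt)=v_C(g+h).
\]
Hence $c\leq v_C(g+h)$, which proves (\ref{goal}).

\emph{Step 4: sharpness.} Let $d:=\lfloor(n-1)/2\rfloor$; there is nothing to prove if $d=0$. Take independent characters $\chi_1,\dots,\chi_d$. Let $Q$ be an orthogonal matrix that fixes $\one$ and rotates $d$ mutually orthogonal planes of $\one^\perp$ by $\chi_1(1),\dots,\chi_d(1)$. Let $K\subset\R_+^n$ be a closed circular cone with axis $\one$ and nonempty interior. The mapping
\[
F(x):=\bigcup\{[0,Qz]:z\in K,\ z\leq x\}
\]
is ICR, and its graph is a convex cone. Write $s(x):=\sum_ix_i$, and let $|\cdot|$ be the Euclidean norm. If $z\leq x$ and $y\leq Qz$, then
\[
|y-Qx|\leq|Qz-y|+|x-z|\leq s(Qz-y)+s(x-z)=s(x)-s(y).
\]
By induction, $|y-Q^kx|\leq s(x)-s(y)$ for $y\in F^k(x)$. In particular, the orbit of $x$ is bounded.

Take $x\in K$ with a nonzero component in each of the $d$ planes, so that $Q^kx\in F^k(x)$. Let $Q^g$ denote the continuous extension of $Q^k$ to $G$. Passing to the limit, we see that $Q^gx$ is the only point $y\in D(g)$ with $s(y)=s(x)$. Thus $D(h)=D(0)$ forces $\chi_j(h)=1$ for all $j$. By (\ref{dim}), $D$ cannot have fewer than $d$ frequencies.
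\end{proof}

\section{The Role of the Assumptions}

Theorem \ref{main} concerns attainable sets, and has no counterpart for individual trajectories. Let $T$ be any continuous self-map of a compact subset $K$ of the hyperplane $\Pi$, and define $F$ by (\ref{activities}) with $\mathcal A:=\{(u,Tu,1):u\in K\}$. For $u\in K$, the orbit of $e^u$ is bounded and all its points satisfy $y_1\cdots y_n\leq1$. Hence $(e^{T^ku})_k$ is a trajectory made of maximal points of the sets $F^k(e^u)$, and it is as irregular as $T$ is.

\medskip

Co-radiantness cannot be relaxed to returns to scale of any degree $\beta>1$. The following example is in the spirit of \cite{Sma}. Let $T:\R\to\R$ be bounded and $\beta$-Lipschitz. For $x\in\R_{++}^2$ set
\[
f(x):=(x_1x_2)^{\beta/2}\big(e^{T(s)},e^{-T(s)}\big),\qquad s:=\tfrac12\log(x_1/x_2),
\]
and let $f$ vanish on the boundary of $\R_+^2$. Then $f$ is continuous, increasing and homogeneous of degree $\beta$. The mapping $F(x):=[0,f(x)]$ has the bounded orbits $F^k(e^s,e^{-s})=[0,(e^{T^k(s)},e^{-T^k(s)})]$. Take for $T$ a tent map of slope $\min\{\beta,2\}$, extended by $0$. It has positive entropy, so some of these orbits are not asymptotically almost periodic.

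\medskip

The whole orbit must be bounded, even if one only observes a bounded component of it. This is the phenomenon found by Gunawardena and Keane \cite{GK}. Let $\varphi:\R\to\R$ be any bounded $1$-Lipschitz function, and set
\[
f(x):=\Big(x_1/e,\ \sqrt{x_1x_3}\,\exp\varphi\big(\tfrac12\log(x_3/x_1)\big),\ ex_3\Big),
\]
the second component being $0$ when $x_1x_3=0$. Then $F(x):=[0,f(x)]$ is an ICR mapping, and $\sigma_{F^{k+1}(\one)}(e_2)=e^{\varphi(k)}$.

\medskip

Finally, we determine which cones can take the place of the orthant. Normal sets and ICR mappings on a cone $K$ are defined by means of the order $\leq_K$ that it induces.

\begin{proposition}
Let $K$ be a closed convex pointed cone in a finite dimensional space. The conclusion of Theorem \ref{main} holds for all bounded orbits of all ICR mappings on $K$ if, and only if, $K$ is polyhedral.
\end{proposition}

\begin{proof}
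If $K$ is polyhedral, then $K=\iota^{-1}(\R_+^N)$ for an injective linear map $\iota$. Set $H(A):=\bigcup_{y\in A}[0,\iota y]$ and
\[
\widetilde F(z):=H\big(F(\{x\in K:\iota x\leq z\})\big).
\]
Then $\widetilde F$ is an ICR mapping on $\R_+^N$, and $\widetilde F^k(H(C))=H(F^k(C))$. If $x^j\to x$ in $K$ and $0<t<1$, then $tx\leq_Kx^j$ for large $j$. Hence Hausdorff limits of compact normal subsets of $K$ are normal, and the nonempty ones contained in a fixed closed ball form a compact space. On that space $H$ is continuous, and it is injective because $\iota^{-1}(H(A))=A$. So it is a homeomorphism onto a closed set, and Theorem \ref{main} for $\widetilde F$ gives the conclusion for $F$.

If $K$ is not polyhedral, it has infinitely many extreme rays. Choose points $z^0,z^1,\dots$ on distinct extreme rays, so that their norms lie in $[1,2]$ and do not form an asymptotically almost periodic sequence. Then
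\[
F(x):=\{tz^{k+1}:k\geq0,\ t\geq0,\ tz^k\leq_Kx\}
\]
is an ICR mapping on $K$. For $k\geq1$, the set $F^k(z^0)$ is the segment from $0$ to $z^k$, so the conclusion fails.
\end{proof}

\end{document}
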